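# Lower Bounding One-Step Card Draws in PPDDL Descriptions of Klondike Solitaire

Claude

*Autonomous unpublished manuscript*

## Abstract

Turning over a card is easy to simulate, but Bjarnason, Fern, and Tadepalli suggested that describing it in the planning language PPDDL may take exponential space. We prove a form of this suggestion and determine how much extra state removes the obstacle. We study ground propositional effects, nested arbitrarily, that in one step draw a uniform card from the unseen part of an $n$-card pack and add an atom naming it. If conditions have constant depth $d$ and the auxiliary fluents jointly take $M$ values, an exact draw has size $\exp(\Omega((n/M)^{1/(d+1)}))$. Conversely, a counter of the unseen cards permits an exact draw of polynomial size and depth five. Polynomial size at constant depth is possible if and only if $M\ge n/(\log n)^{O(1)}$. When conditions are conjunctions of literals, a counter alone is not enough: the size is $n^{\Omega(\log n/\log\log n)}$. The lower bounds carry over to Klondike with $2n-1$ tableau stacks when each non-auxiliary fluent describes one card or one pile.

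## Introduction

Bjarnason, Fern, and Tadepalli (2009) proposed Klondike Solitaire as a challenge to both the search methods and the languages of probabilistic planning. They met the first challenge with Monte-Carlo planners that win over 35% of games. On the second, they observed that the distribution of a revealed card depends on which cards remain unseen. They argued that a PPDDL description could therefore grow exponentially, and they identified uniform choice from a varying set of objects as a weakness of the language. This was a main reason for planning with a simulator, but no bound was proved.

The claim does not follow from counting distributions. A short PPDDL effect can produce exponentially many distributions by nesting conditions and independent random choices, and the modeler may add fluents for bookkeeping. This paper proves lower bounds that allow for both. For one-step draws with constant-depth conditions, the blow-up is real, and avoiding it takes $\log_2 n-O(\log\log n)$ auxiliary bits, however they are used. We show that this many bits also suffice.

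## Klondike Solitaire

A Klondike position consists of tableau stacks, four foundations, and a deck. Each tableau stack holds face-up cards above some number of face-down cards. When a move exposes a face-down card, that card is turned over, and its identity is uniform over the unseen cards. Like Bjarnason et al., we treat the deck as visible. For asymptotic statements we keep four suits and let the numbers of ranks and stacks grow.

Work on the game has largely concerned search. With all cards known, deciding whether a position can be won is NP-complete (Longpré and McKenzie 2009), and about 81.9% of ordinary deals are winnable (Blake and Gent 2019). On representation, Littman (1997) gives polynomial translations between probabilistic planning formalisms, allowing extra steps. Rintanen (2003) studies normal forms of nested effects. Nebel (2000) uses circuit complexity to separate deterministic planning formalisms.

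The closest lower bound we know is that of Broder et al. (2000). If one picks a random priority order and takes its first unseen card, exact uniformity requires exponentially many orders. This covers one particular shape of effect, with no auxiliary state. We know of no earlier bound for general effects that draw a card.

This paper makes three contributions. First, we prove a trade-off between size and auxiliary state for draws with constant-depth conditions. Second, we construct a polynomial-size exact draw from a counter, which locates the threshold for polynomial size. Third, we prove that a counter does not give polynomial size when conditions are conjunctive.

We first define the model and connect it to Klondike. We then present the three contributions in order, and close with the limits of the results.

## PPDDL Effects for Klondike

We use the ground propositional part of PPDDL (Younes and Littman 2004), without numeric fluents or derived predicates. An effect is a tree with three kinds of internal nodes:

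1. An `and` node executes all its children.
2. A `when` node executes its child if a condition holds in the current state.
3. A `probabilistic` node picks one child, independently of other nodes, using fixed positive probabilities that sum to one.

Empty effects are allowed. The *size* $s$ is the number of nodes plus the total length of the conditions. Our lower bounds allow arbitrary real probabilities at no cost. Ground actions with mutually exclusive preconditions can be merged into one effect using `when`.

An effect has *depth* $d$ if each condition is built from literals by $d$ alternating layers of conjunctions and disjunctions, with conjunction outermost. Connectives may have any number of arguments, including one. Depth one is called *conjunctive*. Depth does not restrict the nesting of the effect itself. Any fixed quantified condition grounds to constant depth and polynomial length.

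There are $n\ge2$ cards. The fluent $x_i$ says that card $i$ is unseen, and $|x|=\sum_i x_i$. The atom $y_i$, false before the action, names card $i$ as the one drawn. All other fluents form the *register*, which takes at most $M$ joint values. It may depend on the history. We require only that every nonzero $x$ occurs with at least one register value.

An effect is a *draw* if, in every such state, exactly one of the atoms $y_i$ is added with probability one. It is *exact* if $y_i$ is added with probability $x_i/|x|$. It is *$\epsilon$-accurate* if each of these probabilities is correct to within $\epsilon$.

A leaf that adds $y_i$ has *label* $i$, and we ignore all other leaves. The *path condition* of a leaf is the conjunction of the conditions above it. The leaf is *live* if its path condition holds, and it *fires* if it is executed. Several leaves with the same label may fire together. A draw is *unambiguous* if this never happens.

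### Draws in Klondike

Our lower bounds use only states with $x_1=1$. These states occur in Klondike with $2n-1$ stacks.

Let card $i$ be the spade of rank $2i$, and consider a position in which exactly these $n$ spades are unseen. One stack holds the ace of clubs above a single face-down card. For each $i\ge2$, one stack holds the heart of rank $2i-1$ above a single face-down card, and another holds only the club of rank $2i$. With enough ranks, this position arises from a triangular deal whose surplus tableau cards are diamonds that can be played to the foundation in order.

Moving the $i$th heart onto its club reveals card $i$ with positive probability. The heart can then be moved back. This sets $x_i=0$ and changes no other pile, so every $x$ with $x_1=1$ is reachable.

Suppose that every fluent outside the register is determined by the visible contents of one pile or by the visible location of one card. This includes the number of face-down cards in each stack. On the positions above, each such fluent equals a constant, some $x_i$, or some $\neg x_i$. Let $y_i$ be the atom saying that card $i$ is on top of the ace's stack. The action that plays the ace to its foundation is then a draw, and all our lower bounds apply to it.

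### Flattening a Draw

Independent choices give an effect exponentially many joint outcomes. The first lemma shows that a draw cannot exploit them.

**Lemma 1.** *For a draw of size $s$, there are at most $s$ sets of leaves $\Lambda_\omega$, with probabilities $p_\omega$, none depending on the state, such that the following holds. In each state, the live leaves of each $\Lambda_\omega$ carry exactly one label. Choosing $\omega$ with probability $p_\omega$ and returning this label gives the distribution of the draw.*

*Proof.* Give the root the interval $[0,1)$. Children of `and` and `when` nodes inherit their parent's interval. A `probabilistic` node divides its interval among its children in proportion to their probabilities. The left endpoints cut $[0,1)$ into at most $s$ cells $\omega$. Let $p_\omega$ be the length of $\omega$, and let $\Lambda_\omega$ be the set of leaves whose intervals contain it.

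Couple all random choices through one uniform $\xi\in[0,1)$. A `probabilistic` node whose interval contains $\xi$ picks the child containing $\xi$, and every other such node picks its first child. The leaves that fire are the live leaves of the set $\Lambda_\omega$ with $\xi\in\omega$. These picks have positive probability under independent execution, so those leaves carry exactly one label.

It remains to compare distributions. Fix a state, and call a node *mixed* if its subtree contains live leaves with two different labels. A mixed `and` node has only one child whose subtree contains live leaves. Otherwise two live leaves with different labels would lie under different children, and they would fire together with positive probability.

Walk down from the root until reaching a node $v$ that is not mixed. At an `and` or `when` node take the child containing live leaves, and at a `probabilistic` node take the picked child. Every firing leaf is in the subtree of $v$, so $v$ determines the card. A possible endpoint $v$ is reached exactly when all its probabilistic ancestors pick toward it. Under both independent and coupled execution, the probability of this is the length of the interval of $v$. □

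## Drawing with a Small Register

We show that a small effect produces probabilities of low polynomial degree on some large subcube, whereas $1/|x|$ has full degree on every subcube that avoids zero. Indeed, for $a\ge1$,

$$\sum_{z\in\{0,1\}^r}\frac{(-1)^{|z|}}{a+|z|}=\int_0^1\theta^{a-1}(1-\theta)^r\,d\theta=\frac{r!}{a(a+1)\cdots(a+r)}>0. \tag{1}$$

The same alternating sum vanishes for every polynomial of degree less than $r$.

A *$p$-random restriction* independently leaves each variable free with probability $p$, and otherwise fixes it to a uniform bit. We use the following published form of Håstad's (1986) switching lemma.

**Lemma 2** (Rossman 2019; Harsha, Molli, and Shankar 2023). *For each $h$ there is a constant $C_h\ge1$ with the following property. Let a formula have $h$ layers and size at most $S\ge2$, and put $\lambda=C_h(\log_2S)^{h-1}$. After a $p$-random restriction, its decision-tree depth, and hence its real degree, is less than $t$ except with probability at most $(p\lambda)^t$.*

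The case $h=1$ is elementary. For $j$ literals and $p\le1/2$, the probability is at most $\binom jt p^t(3/4)^{j-t}\le(4p)^t$.

To handle the register we multiply one polynomial for each of its values, as in the covering argument of Alon and Füredi (1993).

**Theorem 1.** *For each $d\ge1$ there is $c_d>0$ such that every exact draw of depth $d$ with an $M$-valued register has size at least*
$$\exp\!\big(c_d(n/M)^{1/(d+1)}\big).$$
*For unambiguous draws, the exponent $1/(d+1)$ improves to $1/d$.*

*Proof.* Every card labels a leaf, so $s\ge n$. We may assume $M\le n$. Fix $x_1=1$.

For each register value $\alpha$, substitute $\alpha$ into the conditions and define, on the whole remaining cube,
$$P_\alpha(x)=\sum_\omega p_\omega\,\mathbf 1[\text{some leaf of }\Lambda_\omega\text{ with label 1 is live}].$$
This is a linear combination of at most $s$ formulas, each with $h=d+1$ layers and size at most $s^2+1$. For an unambiguous draw, instead sum the path conditions of the leaves labeled 1, weighting each by the product of the probabilities on its path. Then $h=d$.

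In both cases, $P_\alpha(x)=1/|x|$ whenever $x$ occurs with $\alpha$. Hence, for every $x$,
$$\prod_\alpha\big(1-|x|P_\alpha(x)\big)=0. \tag{2}$$

Apply Lemma 2 with $p=1/(2\lambda)$ and $t=\lceil\log_2(4Ms)\rceil$. With probability at least $3/4$, every restricted $P_\alpha$ has degree less than $t$. For such a restriction, expanding (2) gives $1-|x|Q(x)=0$ with $\deg Q<Mt$. By (1), fewer than $Mt$ variables are free.

The number of free variables is binomial with mean $\mu=p(n-1)$. If $\mu\ge8$, Chebyshev's inequality shows that it is at least $\mu/2$ with probability at least $1/2$. Thus $\mu\le8Mt$ in all cases. Since $t=O(\log s)$ and $\lambda=O((\log s)^{h-1})$, we obtain $n/M=O((\log s)^h)$. □

Without a register, the exponent for unambiguous draws is optimal. The construction uses the standard method of counting in nested blocks.

**Theorem 2.** *For fixed $d$, there is an unambiguous exact draw of depth $d$, with no register, of size $\exp(O(n^{1/d}\log n))$. For $d=1$ the size is $O(n2^n)$.*

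*Proof.* Put $b=\lceil n^{1/d}\rceil$, and pad the pack with permanently seen cards to size $b^d$. A level-0 block is one card. A level-$j$ block consists of $b$ blocks of level $j-1$. The *count* of a block is its number of unseen cards.

Any predicate of the count of a level-$j$ block, for $j<d$, has a formula of size $n^{O(b)}$ with $j+1$ layers and either connective outermost. This is immediate for $j=0$. For the inductive step, take a disjunction over the accepted vectors of child counts, of which there are at most $(n+1)^b$. Test each vector by conjoining the child formulas that have conjunction outermost. Negating this construction for the complementary predicate gives the other form.

To draw from a block, use one `when` for each nonzero vector of child counts. Below it, pick a child in proportion to its count and recurse. The conditions are mutually exclusive and have depth at most $d$. The probabilities along the path to an unseen card multiply to $1/|x|$. The total size is $n^{O(b)}$. For $d=1$ there are fewer than $2^n$ count vectors, each contributing size $O(n)$. □

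### Approximate Draws

Allowing error helps. By Hoeffding's inequality and a union bound over $(x,i)$, some list of $O(n/\epsilon^2)$ priority orders is $\epsilon$-accurate (compare Broder et al. 2000). This gives a conjunctive draw of size $O(n^3/\epsilon^2)$. A polynomial dependence on $1/\epsilon$ is necessary.

**Theorem 3.** *For each $d\ge1$ there is $c_d>0$ such that, for all sufficiently large $n$, every $\epsilon$-accurate draw of depth $d$ with no register has size at least*
$$\min\big\{\epsilon^{-1/6}/3,\ \exp(c_dn^{1/(4d)})\big\}.$$

*Proof.* We may assume $\epsilon<1/2$. The states with two unseen cards then show that every card labels a leaf, so $s\ge n$.

Suppose $\ln s\le c_dn^{1/(4d)}$, and let $P$ be the combination of $(d+1)$-layer formulas from the proof of Theorem 1. For small $c_d$, Lemma 2 applies with $\lambda\le n^{1/4}$. Take $p=n^{-1/2}$ and $t=\lceil4\ln(4s)/\ln n\rceil$. The restricted $P$ has degree less than $t$ except with probability at most $sn^{-t/4}\le1/4$. Since $t=o(\sqrt n)$, some such restriction leaves at least $t$ variables free.

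Fix all but $t$ of them. Equation (1) gives $2^t\epsilon\ge t!\,n^{-t-1}$. Now $t!\ge2^{t-1}$ and $n^{t+1}\le n^2(4s)^4\le256s^6$. Hence $\epsilon\ge1/(512s^6)$. □

## Combining a Counter with Hashing

A *counter* is a register holding $k=|x|$ in binary. It can be decremented by a polynomial-size conjunctive effect. Given a counter, one would like to choose $j\le k$ uniformly and draw the $j$th unseen card. However, recognizing that card requires counting within a prefix of the pack, which the counter does not provide.

Our construction spreads the unseen cards over buckets that hold only $O(\log n)$ of them each. The first few in each bucket are *anchors*. Every other unseen card receives probability exactly $1/k$, and all unused probability is shared equally among the anchors. Redirecting unused probability is reminiscent of Walker's (1977) alias method. Here the redirection needs no table that depends on the individual bucket counts.

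> **Input:** the count $k$, and $m$ buckets each holding between $r$ and $r+q$ unseen cards, where $r\ge1$ and $mq\le k$
>
> Pick each pair $(b,j)\in[m]\times[q]$ with probability $1/k$, and no pair with the remaining probability.
>
> **if** a pair was picked and bucket $b$ has at least $r+j$ unseen cards, **then** draw its $(r+j)$th unseen card.
>
> **else** pick $(b',j')\in[m]\times[r]$ uniformly, and draw the $j'$th unseen card of bucket $b'$.

Algorithm 1: Drawing with anchors.

**Theorem 4.** *With a counter, there is an unambiguous exact draw of depth five and size $n^{O(1)}$.*

*Proof.* In Algorithm 1, each of the $k-mr$ non-anchors is drawn with probability $1/k$. The last line is therefore reached with probability $mr/k$, so each of the $mr$ anchors also has probability $1/k$. It remains to supply the buckets and write the conditions.

Put $L=\lceil12\ln(4n)\rceil$. For a set of cards $X$ and $j\le3L+1$, let $\mathrm{Th}_j(X)$ say that at least $j$ cards of $X$ are unseen. For $j\ge1$ we express this by color-coding (Alon, Yuster, and Zwick 1995). A random map $g:[n]\to[j]$ is injective on a given $j$-set with probability at least $e^{-j}$. Hence some list of $\lceil e^jj\ln n\rceil=n^{O(1)}$ maps contains an injective one for every $j$-set. Using this list,
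$$\mathrm{Th}_j(X)=\bigvee_g\ \bigwedge_{c\in[j]}\ \bigvee_{i\in X,\ g(i)=c}x_i .$$
Any conjunction of these formulas and their negations has depth four. In particular, card $i\in X$ is the $j$th unseen card of $X$ exactly when
$$x_i\wedge\mathrm{Th}_{j-1}(X\cap[i-1])\wedge\neg\mathrm{Th}_j(X\cap[i-1]).$$

The effect first branches on the counter. If $k<L$, it picks $j\in[k]$ uniformly and draws the $j$th unseen card. Otherwise put
$$m=\lfloor k/L\rfloor,\qquad \mu=k/m\in[L,2L),\qquad r=\lceil\mu/2\rceil,\qquad q=\lfloor\mu\rfloor .$$
Call a partition of the pack into $m$ buckets *balanced* if each bucket has between $r$ and $r+q$ unseen cards. This holds if all bucket counts lie in $[\mu/2,3\mu/2]$.

By the Chernoff bound, a random assignment of cards to buckets is unbalanced with probability at most $2me^{-\mu/12}\le1/2$. Thus some fixed list of $n+1$ partitions contains a balanced one for every $x$ with $|x|=k$.

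The effect runs Algorithm 1 on the first balanced partition in the list. Being balanced is a depth-four condition, so being the first balanced partition is a depth-five condition. There are polynomially many branches, each with conditions of polynomial size, and exactly one leaf fires. □

The counter can be shortened slightly, and Theorem 1 shows that no other register can be much smaller.

**Corollary 1.** *Exact draws of polynomial size and constant depth, using a register with at most $M(n)$ values, exist if and only if $M(n)\ge n/(\log n)^{O(1)}$.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, let $M\ge n/(\log n)^c$ and store $|x|\bmod M$.

Approximate counting (Ajtai and Ben-Or 1984; Ajtai 1993) gives, for each $j$, a formula $G_j$ that is false when $|x|\le j$ and true when $|x|\ge j+M$. It has polynomial size and a depth depending only on $c$. Let $G_j$ be true for $j<0$. Then $|x|=k$ exactly when the register equals $k\bmod M$ and $G_{k-M}\wedge\neg G_k$ holds. Substitute this for the counter test in Theorem 4. □

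## Analysis of Conjunctive Draws

We now show that Theorem 4 fails for conjunctive conditions. The earlier degree argument does not apply, since $x_i/k$ is linear once $k$ is known. Instead we show that the low-degree coefficients of a small effect have too little total weight to give every card probability $1/k$.

The first lemma adapts the decision-tree argument of Ehrenfeucht and Haussler (1989).

**Lemma 3.** *Consider at most $s$ satisfiable conjunctions with labels in $[n]$, each having at most $t$ positive and $D$ negative literals. Suppose any two with different labels contain opposite literals. Put*
$$u=\lceil\log_2n\rceil\,\big\lceil1+4t\ln(s(D+1))\big\rceil .$$
*Some decision tree returns the label of a true conjunction whenever there is one. Each of its paths has at most $u$ answers equal to 1 and at most $(D+1)u$ queries.*

*Proof.* We determine one bit of the label at a time. That bit divides the conjunctions into two classes. Give each conjunction not yet falsified a weight of one plus its number of unqueried negative literals. Let $W_0,W_1$ be the class totals, and put $\Phi=W_0W_1\le(s(D+1))^2$. If $\Phi=0$, the bit is determined.

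Otherwise sample one conjunction from each class, independently and in proportion to weight. They conflict on an unqueried variable. After possibly exchanging the classes, with probability at least $1/2$ the first has a positive literal that is negated in the second. Fix the best first conjunction and the best of its positive literals. This gives an unqueried variable that occurs negatively in conjunctions carrying at least a fraction $1/(2t)$ of $W_1$.

Query this variable. Answer 1 multiplies $\Phi$ by at most $1-1/(2t)$, and answer 0 multiplies it by at most $1-1/(2t(D+1))$. Since $\Phi\ge1$ before each query, there are at most $1+4t\ln(s(D+1))$ answers equal to 1, and at most $D+1$ times that many queries. Repeat for each bit, reusing earlier answers. □

Write $z^B=\prod_{j\in B}z_j$ and $(a)_j=a(a-1)\cdots(a-j+1)$. The next lemma extends the formula for averaging over the $q$-subsets of a set $R$ to sets with fewer than $q$ elements. Such formal averages appear in Grigoriev's (2001) knapsack lower bound.

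**Lemma 4.** *Let $F=\sum_Bc_Bz^B$ have degree at most $H$ on $\{0,1\}^U$. Suppose $F(z)=\gamma$ whenever $|z|=q$, where $H\le q\le|U|-H$. Then every $R\subseteq U$ with $|R|\ge H$ satisfies*
$$\sum_{B\subseteq R}c_B\frac{(q)_{|B|}}{(|R|)_{|B|}}=\gamma .$$

*Proof.* If $|R|\ge q$, average $F$ over the $q$-subsets of $R$. In general, multiplying the difference of the two sides by $(|R|)_H$ gives
$$\sum_{|B|\le H}c_B\,\mathbf 1[B\subseteq R]\,(q)_{|B|}\,(|R|-|B|)_{H-|B|}\;-\;\gamma\,(|R|)_H .$$
This is a polynomial of degree at most $H$ in the indicator variables of $U\setminus R$. It vanishes whenever at most $H$ of these variables equal 1. By Möbius inversion, all its multilinear coefficients vanish. Finally, $(|R|)_H\ne0$ for $|R|\ge H$. □

**Theorem 5.** *Every exact conjunctive draw whose register is a function of $|x|$ has size $n^{\Omega(\log n/\log\log n)}$.*

*Proof.* Let $n$ be large. We have $s\ge n$, and we may assume $\ln s\le\ln^2n$. Set
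$$m=\lfloor\sqrt n/4\rfloor,\qquad \kappa=\lceil m^{2/3}\rceil,\qquad k=2\kappa+1,$$
$$t=\lceil2\ln s/\ln n\rceil,\qquad D=\lceil2m^{1/3}\ln(4s)\rceil .$$
Fix $x_1=1$, and fix the register to its value for $|x|=k$.

*Step 1: shortening the path conditions.* Choose a uniform $(m+\kappa)$-subset $W$ of $\{2,\dots,n\}$ and a uniform $\kappa$-subset $A$ of $W$. Make the cards of $A$ unseen, and make those outside $W\cup\{1\}$ seen. The $m$ variables of $V=W\setminus A$ remain free.

A path condition with more than $t$ positive literals survives with probability at most $n^{-(t+1)/2}\le1/(s\sqrt n)$. Given $W$, one with more than $D$ negative literals on $W$ survives with probability at most $(1-\kappa/(2m))^D\le1/(4s)$. We can therefore fix $W$ and $A$ so that every satisfiable path condition has at most $t$ positive and $D$ negative literals on $V$.

Call the assignments to $V$ with exactly $\kappa$ ones the *slice*. The draw is exact on the slice.

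*Step 2: passing to decision trees.* Apply Lemma 1. Within one $\Lambda_\omega$, satisfiable path conditions with different labels contain opposite literals. Otherwise both would hold at some point of the slice, because $2t\le\kappa\le m-2D$.

Lemma 3 now gives a decision tree for each $\omega$ that returns its card on the slice. Every path has at most $u=O(\log^4n)$ answers equal to 1, and length at most $H=(D+1)u=O(m^{1/3}\log^6n)$.

*Step 3: bounding coefficients.* Put $z_j=1-x_j$. The indicator of a path is a product with a factor $z_j$ for each answer 0 and a factor $1-z_j$ for each answer 1. For $i\in V$, sum the indicators of the paths returning $i$, weighting tree $\omega$ by $p_\omega$. This gives
$$F_i=\sum_Bc_{i,B}z^B,$$
which has degree at most $H$ and equals $x_i/k$ on the slice.

One tree has at most $\binom{u+a}{a}\le(u+1)^a$ paths with $a$ answers equal to 0. To see this, append ones to each answer string until it has $u$ ones. The resulting strings are distinct, since no path is a prefix of another. Each such path contributes at most $u^{j-a}$ monomials of degree $j$, with coefficients $\pm1$.

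Counting multiplicity, one tree therefore contributes at most $(j+1)(u+1)^j\le K^j$ monomials of degree $j$, where $K=2u+2$. Since the $p_\omega$ sum to one,
$$\sum_{i\in V}\ \sum_{|B|=j}|c_{i,B}|\le K^j. \tag{3}$$
Moreover, at most $sK^j$ sets $B$ of size $j$ have a nonzero coefficient in some $F_i$.

*Step 4: extrapolating.* Put $r=\lceil\sqrt m\rceil$, so that $H\le r\le\kappa-1$. For each $i\in V$, set $z_i=0$ and apply Lemma 4 to $F_i$, with $U=V\setminus\{i\}$ and $q=m-\kappa$. For every $r$-set $R\subseteq V$ and every $i\in V\setminus R$, we obtain
$$\frac1k=\sum_{B\subseteq R}c_{i,B}\frac{(m-\kappa)_{|B|}}{(r)_{|B|}}. \tag{4}$$

Choose $R$ uniformly, and put $b=\lceil5\ln s/\ln n\rceil$. Call $R$ *good* if it contains no set of size greater than $b$ that has a nonzero coefficient. We have
$$\Pr[B\subseteq R]=\frac{(r)_{|B|}}{(m)_{|B|}}\le(r/m)^{|B|},\qquad Kr/m\le n^{-1/5}.$$
Hence $R$ fails to be good with probability at most $s\sum_{j>b}n^{-j/5}\le1/2$.

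For good $R$, only sets with $|B|\le b$ contribute to (4). Sum (4) over the $m-r$ cards in $V\setminus R$, bound each coefficient by its absolute value, and take expectations. By (3),
$$\frac{m-r}{2k}\le\sum_{i\in V}\ \sum_{|B|\le b}|c_{i,B}|\frac{(m-\kappa)_{|B|}}{(m)_{|B|}}\le\sum_{j=0}^bK^j\le2K^b .$$
The left side is $\Omega(n^{1/6})$, while $K=O(\log^4n)$. Thus $b=\Omega(\log n/\log\log n)$, and the theorem follows from the definition of $b$. □

The proof uses a single value $k=\Theta(n^{1/3})$. Writing a separate conjunctive action for each number of unseen cards therefore does not avoid the bound.

## Summary of Results

| Register | Conditions | Smallest exact one-step draw |
|---|---|---|
| None | Fixed depth $d$ | Between $\exp(\Omega(n^{1/(d+1)}))$ and $\exp(O(n^{1/d}\log n))$ |
| None | Fixed depth $d$, unambiguous draw | $\exp(n^{1/d+o(1)})$, and $2^{\Theta(n)}$ for $d=1$ |
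| Counter | Conjunctive | At least $n^{\Omega(\log n/\log\log n)}$ |
| Counter | Depth five | Polynomial |
| Best with $M$ values | Some constant depth | Polynomial exactly when $M\ge n/(\log n)^{O(1)}$ |

Table 1: The size of a ground PPDDL effect that draws an unseen card.

Table 1 separates two difficulties. The first is producing the number $1/|x|$, which at polynomial size and constant depth requires a register almost as long as a counter. The second is assigning that probability to each unseen card. Depth-five conditions can do this at polynomial size from the counter alone, and conjunctive conditions cannot.

## Conclusion and Discussion

The obstacle that Bjarnason et al. identified is real for one-step descriptions with constant-depth conditions whose fluents describe individual cards and piles. Nested effects and independent random choices do not remove it. On the other hand, an exact draw of polynomial ground size needs no extension of the language, only logarithmically many extra fluents.

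The assumptions matter. A modeler who accepts an unbounded number of steps per move can sample from the whole pack until an unseen card appears. One who accepts a large register can store each card's index among the unseen cards. Our bounds are also asymptotic. The polynomial in Theorem 4 is large, and its lists of maps and partitions are obtained by probabilistic arguments.

Three questions remain. For conjunctive draws with no register, where several leaves may fire, the size lies between $\exp(\Omega(\sqrt n))$ and $2^{O(n)}$. With a counter, we do not know whether Theorem 5 is tight. Finally, we do not know the smallest register that permits a conjunctive draw of polynomial size.
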